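\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,parskip}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A short proof of the variance formula for\\ lugsail batch means estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Lugsail batch means estimators reduce the downward bias in estimating a time-average covariance matrix, at the price of a larger variance. Vats and Flegal quantify this price for $\alpha$-mixing processes satisfying a strong invariance principle with rate $n^{1/2-\lambda}$. We give a short proof of their formula. It compares only two batches with Brownian motion, and handles all the others by truncation and the covariance inequality for bounded variables. The proof supplies a remainder estimate missing from the original argument. It covers every $\lambda\le 1/4$, including the Kuelbs--Philipp exponent for which the theorem is stated, under a weaker condition on the batch size. An example shows that the original batch size condition can be insufficient once $\lambda>1/4$, whereas the new one suffices for every $\lambda$.
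\end{abstract}

\section{Introduction}

The error of a sample mean from a stationary process is governed by the time-average covariance matrix $\Sigma=\sum_{s=-\infty}^{\infty}R(s)$, where $R(s)$ is the autocovariance at lag $s$. In Markov chain Monte Carlo and steady-state simulation, $\Sigma$ is usually estimated by batch means (BM), with $n$ observations divided into batches of size $b$. The lugsail BM estimator of \citet{vf} combines two batch sizes to counter the negative bias of BM. Their main theoretical result, Theorem~6, gives its asymptotic variance. \citet{lvf} use this result for batch size selection.

Variance formulas of this kind have been obtained in two ways. The first expands fourth moments. It is used for univariate BM by \citet{cgm} under $\phi$-mixing and twelve moments, and for spectral estimators by \citet{hannan} and \citet{andrews} under summable fourth cumulants. Neither condition is assumed here. The second compares the whole estimator with its Brownian counterpart through a strong invariance principle \citep{dam,fj}. \citet{vf} take this route, and compute the variance of the Brownian estimator over several pages. The comparison must then be accurate to order $o(b/n)$. However, the final display of their proof, in the arXiv version, has remainder $o(b/n)+o(1)$, which does not survive multiplication by $n/b$.

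We avoid both the long calculation and the comparison of whole estimators. Up to a negligible term, the lugsail estimator is the average of one quadratic form over the batches. For Gaussian data the terms of this form are uncorrelated, so its variance can be read off. We then truncate the form at level $b$. By stationarity, the cost of truncation can be measured on the first batch, where the Brownian approximation has error of order $b^{1/2-\lambda}$ rather than $n^{1/2-\lambda}$. What remains is bounded, so mixing controls its covariances.

Truncating block statistics before applying a mixing inequality is a classical device, used for example in the work of \citet{carl} on mean-square consistency. Our observation is that the assumed invariance principle makes the truncation accurate enough to give the exact asymptotic variance. The proof, in Appendix~\ref{app:var}, uses no result of \citet{vf}. Appendix~\ref{app:bias} derives their bias formula for completeness, and Appendix~\ref{app:ex} concerns sharpness. The proof of the variance formula needs neither.

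\section{Lugsail BM estimators}

\subsection{Notation}

Let $\{X_t\}$ be strictly stationary and let $Y_t=g(X_t)\in\mathbb R^p$ have mean $\mu$. Put $R(s)=\E[(Y_t-\mu)(Y_{t+s}-\mu)^T]$ and $S_t=\sum_{u=1}^t(Y_u-\mu)$. We write $|\cdot|$ for the Euclidean norm and $\|U\|_q$ for the $L^q$ norm of $|U|$.

The mixing coefficient $\alpha(s)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, $A\in\sigma(X_u:u\le t)$ and $A'\in\sigma(X_u:u\ge t+s)$. If real variables $U$ and $U'$ are measurable with respect to these two $\sigma$-fields, then
\begin{equation}\label{eq:cov}
|\Cov(U,U')|\le 12\,\alpha(s)^{1-2/q}\,\|U\|_q\|U'\|_q,\qquad 2<q\le\infty
\end{equation}
\citep{dav}. Theorem~\ref{thm:var} needs only the elementary case $q=\infty$ \citep[Theorem~17.2.1]{il}.

\begin{assumption}\label{ass:mix}
There are $\delta,\epsilon>0$ with $\E|Y_1|^{2+\delta}<\infty$ and $\alpha(s)=o(s^{-(2+\epsilon)(1+2/\delta)})$.
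\end{assumption}

\begin{assumption}\label{ass:b}
The sample size is $n=ab$, where the integers $a$ and $b$ both tend to infinity.
\end{assumption}

Let $\bar Y$ be the sample mean and $\bar Y_l(b)$ the mean of $Y_{lb+1},\dots,Y_{lb+b}$. The BM and lugsail BM estimators are
\[
\hat\Sigma_b=\frac{b}{a-1}\sum_{l=0}^{a-1}(\bar Y_l(b)-\bar Y)(\bar Y_l(b)-\bar Y)^T,
\qquad
\hat\Sigma_L=\frac{\hat\Sigma_b-c_n\hat\Sigma_{b/r}}{1-c_n}.
\]
As in the proof and the recommended settings of \citet{vf}, $r\ge1$ is a fixed integer dividing $b$, and $c_n\in[0,1)$ converges to some $c<1$. Define the uncentered version
\[
M_b=\frac1a\sum_{l=0}^{a-1}Z_lZ_l^T,\qquad Z_l=\frac{S_{(l+1)b}-S_{lb}}{\sqrt b},
\]
and likewise for other batch sizes, so that $M_n=S_nS_n^T/n$. Expanding the products gives
\begin{equation}\label{eq:center}
\hat\Sigma_b=M_b+\frac{M_b-M_n}{a-1}.
\end{equation}

\subsection{Bias and variance}

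Let $\Gamma=-\sum_{s=-\infty}^{\infty}|s|R(s)$. We first recall the bias.

\begin{theorem}[{\citealp[Theorem~4]{vf}}]\label{thm:bias}
Under Assumptions~\ref{ass:mix} and~\ref{ass:b},
\[
\E\hat\Sigma_b-\Sigma=\frac{\Gamma}{b}+o\Big(\frac1b\Big),\qquad
\E\hat\Sigma_L-\Sigma=\frac{1-rc_n}{1-c_n}\,\frac{\Gamma}{b}+o\Big(\frac1b\Big).
\]
\end{theorem}

For the variance, \citet{vf} assume that the random constant in the strong invariance principle of \citet{kp} has a fourth moment. Their hypothesis is the following.

\begin{assumption}\label{ass:sip}
The process $\{Y_t\}$ can be defined together with a standard $p$-dimensional Brownian motion $B$ so that, almost surely,
\[
|S_t-LB(t)|<D\,\psi(t)\quad\text{for all integers }t>n_0 .
\]
Here $LL^T=\Sigma$, $\psi(t)=t^{1/2-\lambda}$ with $\lambda>0$, $n_0$ is a constant, and $\E D^4<\infty$.
\end{assumption}

This implies $\E|Y_1|^4<\infty$. Write $\hat\Sigma_L^{ij}$ for the $(i,j)$ entry of $\hat\Sigma_L$.

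\begin{theorem}\label{thm:var}
Let Assumptions~\ref{ass:mix}--\ref{ass:sip} hold, and let $n/b^{1+4\lambda}\to0$. Then
\begin{equation}\label{eq:main}
\frac nb\,\Var\big(\hat\Sigma_L^{ij}\big)=\left[\frac1r+\frac{r-1}{r(1-c_n)^2}\right]\big(\Sigma_{ij}^2+\Sigma_{ii}\Sigma_{jj}\big)+o(1).
\end{equation}
\end{theorem}

\begin{corollary}[{\citealp[Theorem~6]{vf}}]\label{cor:vf}
Let Assumptions~\ref{ass:mix}--\ref{ass:sip} hold, where $\lambda$ is the Kuelbs--Philipp exponent or, more generally, any number in $(0,1/4]$. If $b^{-1}\psi^2(n)\log n\to0$, then \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
For $\lambda\le1/4$ we have $(1-2\lambda)(1+4\lambda)=1+2\lambda(1-4\lambda)\ge1$. Hence $n^{1-2\lambda}=o(b)$ implies $n=o(b^{1+4\lambda})$. The Kuelbs--Philipp exponent lies in this range by the next remark.
\end{proof}

\begin{remark}
Theorem~4 of \citet{kp} concerns stationary sequences with $2+\delta$ moments, $0<\delta\le1$, and $\alpha(s)=O(s^{-(1+\epsilon)(1+2/\delta)})$. It gives an almost sure error $O(t^{1/2-\lambda})$, with $\lambda>0$ depending only on $\delta$, $\epsilon$ and $p$. The same $\lambda$ therefore serves for i.i.d.\ sequences with finite third and infinite fourth moment. For these, the Borel--Cantelli lemmas show that $|Y_t|/t^{1/4}$ is unbounded while $|B(t)-B(t-1)|/t^{1/4}\to0$. Thus $\lambda<1/4$. The explicit Markov chain rates of \citet{bv} also have $\lambda<1/4$.
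\end{remark}

\section{Practical considerations}

For $b$ of order $n^\nu$, Theorem~\ref{thm:var} requires $\nu>1/(1+4\lambda)$, whereas the condition of \citet{vf} is $\nu>1-2\lambda$. The new range is strictly larger when $\lambda<1/4$. For instance, at $\lambda=1/8$ the threshold falls from $3/4$ to $2/3$. We also do not need $b$ or $n/b$ to be monotone.

A particular process may satisfy Assumption~\ref{ass:sip} with $\lambda>1/4$. Theorem~\ref{thm:var} then covers the usual choice $\nu=1/2$. If in addition $(2+\epsilon)(1-2/\delta)>3/2$, then \eqref{eq:main} holds for all batch sizes satisfying Assumption~\ref{ass:b}; see Remark~\ref{rem:fast}. This last condition is met when $\delta\ge8$, and under geometric mixing with more than four moments.

\section{An example}

One might read Theorem~6 of \citet{vf} as allowing every exponent for which Assumption~\ref{ass:sip} happens to hold. On that reading the statement is false, even for ordinary BM ($r=1$).

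\begin{theorem}\label{thm:ex}
Let $1/4<\lambda<3/10$, let Assumption~\ref{ass:b} hold, and suppose $n/b^{1+4\lambda}\to\infty$. There is a real stationary process with $\Sigma=1$, satisfying Assumption~\ref{ass:mix} with $\delta=2$ and Assumption~\ref{ass:sip} with this $\lambda$, for which
\[
\limsup_{n\to\infty}\frac nb\,\Var(\hat\Sigma_b)=\infty .
\]
\end{theorem}

The process is Gaussian noise with rare, long oscillations whose half-period matches the batch size. For each $\lambda$ in the theorem we can choose $1-2\lambda<\nu<1/(1+4\lambda)$. Batch sizes of order $n^\nu$ then satisfy $b^{-1}\psi^2(n)\log n\to0$, and yet \eqref{eq:main} fails. A concrete choice is $\lambda=2/7$, $b=k^4$ and $a=k^5$ with $k\to\infty$. So the constant $1/4$ in Corollary~\ref{cor:vf} cannot be increased.

\section{Discussion}

The two terms in the bracket in \eqref{eq:main} have a direct meaning. Split each batch into $r$ sub-batches. Products within a sub-batch contribute $1/r$, exactly as for ordinary BM. The lugsail adjustment multiplies products between different sub-batches by $(1-c_n)^{-1}$, and these contribute the second term.

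The proof of Theorem~\ref{thm:var} uses only $\alpha(s)=O(s^{-2-\epsilon})$ and $\|S_t-LB(t)\|_4=O(t^{1/2-\lambda})$. An $L^4$ approximation can therefore replace the almost sure one. Theorem~\ref{thm:ex} shows that the exponent $1+4\lambda$ is best possible for $1/4<\lambda<3/10$. We do not claim that it is best possible for other $\lambda$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

The argument is the standard one \citep{ss,vf}. By \eqref{eq:cov} with $q=2+\delta$, the entries of $R(s)$ are $O(|s|^{-2-\epsilon})$. Dominated convergence gives
\[
t\,(\E M_t-\Sigma)=-\sum_{s=-\infty}^{\infty}\min(|s|,t)\,R(s)\longrightarrow\Gamma\qquad(t\to\infty).
\]
Hence \eqref{eq:center} yields $\E\hat\Sigma_b=\Sigma+\Gamma/b+o(1/b)+O(1/(ab))$. Applying this with batch sizes $b$ and $b/r$ gives the second formula. \qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

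Let $v_n$ be the main term on the right of \eqref{eq:main}; it is bounded in $n$. Put $m=b/r$ and take $n$ so large that $m>n_0$. By Assumption~\ref{ass:sip},
\begin{equation}\label{eq:L4}
\|S_t-LB(t)\|_4=O(t^{1/2-\lambda}),\qquad\text{and so}\qquad\|S_t\|_4=O(t^{1/2}).
\end{equation}

\emph{Step 1: one quadratic form.}
Let $V_l=(V_{l,1},\dots,V_{l,r})\in(\mathbb R^p)^r$ list the normalized sub-batch sums of batch $l$, that is, $V_{l,k}=m^{-1/2}(S_{lb+km}-S_{lb+(k-1)m})$. Since $Z_l=r^{-1/2}\sum_kV_{l,k}$,
\[
\frac{M_b^{ij}-c_nM_m^{ij}}{1-c_n}=\frac1a\sum_{l=0}^{a-1}f(V_l),
\]
where
\begin{equation}\label{eq:f}
f(x)=\frac1r\sum_{k=1}^r x_k^{(i)}x_k^{(j)}+\frac1{r(1-c_n)}\sum_{k<k'}\Big(x_k^{(i)}x_{k'}^{(j)}+x_{k'}^{(i)}x_k^{(j)}\Big).
\end{equation}
By \eqref{eq:L4} and stationarity, the entries of $M_m$, $M_b$ and $M_n$ are bounded in $L^2$. So \eqref{eq:center}, applied with batch sizes $b$ and $m$, gives
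\begin{equation}\label{eq:avg}
\Big\|\hat\Sigma_L^{ij}-\frac1a\sum_{l=0}^{a-1}f(V_l)\Big\|_2=O(1/a).
\end{equation}

\emph{Step 2: two Gaussian batches.}
Define $G_0,G_1$ like $V_0,V_1$, with $LB(t)$ in place of $S_t$. Their $2r$ components are independent $N_p(0,\Sigma)$ vectors. Put $\tau=\Sigma_{ij}^2+\Sigma_{ii}\Sigma_{jj}$ and evaluate \eqref{eq:f} at $x=G_0$. Each summand of the first sum has variance $\tau$, and each summand of the second has variance $2\tau$. Any two summands are uncorrelated: either they are independent, or one is odd in a vector $x_k$ that does not occur in the other. Therefore
\[
\Var f(G_0)=\frac{r\tau}{r^2}+\binom r2\frac{2\tau}{r^2(1-c_n)^2}=v_n,
\qquad \Cov\big(f(G_0),f(G_1)\big)=0 .
\]
The coefficients of $f$ are bounded, so there is a constant $K$, free of $n$, with
\[
|f(x+y)-f(x)|\le K|y|(|x|+|y|),\qquad |f(x+y)|\le K|x|^2+K|y|^2 .
\]
For $l=0,1$, the error $\Delta_l=V_l-G_l$ involves only the times $m,2m,\dots,2b$. Thus \eqref{eq:L4} gives $\|\Delta_l\|_4=O(b^{-\lambda})$, and by Cauchy--Schwarz,
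\begin{equation}\label{eq:couple}
\|f(V_l)-f(G_l)\|_2=O(b^{-\lambda}),\qquad l=0,1 .
\end{equation}

\emph{Step 3: truncation.}
Let $T_l=\max\{-b,\min\{f(V_l),b\}\}$ and $W_l=f(V_l)-T_l$. Since $(z-b)_+\le z(z/b)^{2\lambda}$ for $z\ge0$,
\[
|W_0|=\big(|f(V_0)|-b\big)_+\le K|\Delta_0|^2+\big(K|G_0|^2-b\big)_+\le K|\Delta_0|^2+b^{-2\lambda}\big(K|G_0|^2\big)^{1+2\lambda}.
\]
The Gaussian law of $G_0$ does not depend on $n$. Hence, by stationarity,
\begin{equation}\label{eq:W}
\|W_l\|_2=\|W_0\|_2=O(b^{-2\lambda})\quad\text{for every }l .
\end{equation}
Together with \eqref{eq:avg}, this gives
\begin{equation}\label{eq:close}
\Big\|a^{1/2}\hat\Sigma_L^{ij}-a^{-1/2}\sum_{l=0}^{a-1}T_l\Big\|_2=O\big(a^{-1/2}+a^{1/2}b^{-2\lambda}\big)=o(1),
\end{equation}
because $ab^{-4\lambda}=n/b^{1+4\lambda}\to0$.

\emph{Step 4: mixing.}
By \eqref{eq:couple} and \eqref{eq:W}, $\|T_l-f(G_l)\|_2\to0$ for $l=0,1$. So $\Var T_0=v_n+o(1)$ and $\Cov(T_0,T_1)=o(1)$. Since $|T_l|\le b$, inequality \eqref{eq:cov} with $q=\infty$ gives
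\[
\sum_{l\ge2}|\Cov(T_0,T_l)|\le12\,b^2\sum_{l\ge2}\alpha\big((l-1)b\big)=O(b^{-\epsilon}).
\]
Consequently
\[
\Var\Big(a^{-1/2}\sum_{l=0}^{a-1}T_l\Big)=\Var T_0+2\sum_{l=1}^{a-1}\Big(1-\frac la\Big)\Cov(T_0,T_l)=v_n+o(1).
\]
The standard deviations of two variables differ by at most their $L^2$ distance. So \eqref{eq:close} yields $a\Var(\hat\Sigma_L^{ij})=v_n+o(1)$, which is \eqref{eq:main}. \qed

\begin{remark}\label{rem:fast}
The condition $n/b^{1+4\lambda}\to0$ served only to make the variance of $a^{-1/2}\sum_lW_l$ vanish. Suppose instead that $\lambda>1/4$ and $\kappa:=(2+\epsilon)(1-2/\delta)>3/2$, so that $\delta>2$. Minkowski's inequality gives $\|W_0\|_{1+\delta/2}\le K\|V_0\|_{2+\delta}^2=O(b)$. Bound $\Cov(W_0,W_l)$ by \eqref{eq:W} for $l\le b$, and by \eqref{eq:cov} with $q=1+\delta/2$ for $l>b$. That variance is then
\[
O\Big(b^{1-4\lambda}+b^2\sum_{l>b}(lb)^{-\kappa}\Big)=O\big(b^{1-4\lambda}+b^{3-2\kappa}\big)=o(1),
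\]
so \eqref{eq:main} holds again.
\end{remark}

\section{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

\emph{Construction.}
Put $\gamma=1/2-\lambda\in(1/5,1/4)$ and fix $\theta\in(4,20\gamma)$. Take a subsequence $n_j=a_jb_j$ with $a_j,b_j\ge3$ and $n_j/b_j^{1+4\lambda}\ge32^j$. For a multiple $\ell_j$ of $b_j$, set
\[
w_j=\ell_j^{-\theta},\qquad A_j=2^{-j}b_j^{\gamma}w_j^{-1/4}.
\]
Since $\theta<20\gamma$, we can choose the $\ell_j$ successively, starting from $\ell_0=1$, so large that
\begin{equation}\label{eq:ell}
\ell_j\ge2\max(n_j,\ell_{j-1}),\qquad \ell_j^{-\gamma}w_j^{1/5}\le b_j^{-\gamma}w_j^{1/4},\qquad A_j^2/b_j\ge j .
\end{equation}
Let $\eta_{j,u}$, for $j\ge1$ and $u\in\mathbb Z$, be independent variables equal to $\pm1$ with probability $w_j/(2\ell_j)$ each, and to $0$ otherwise. Let $B$ be an independent two-sided Brownian motion. Define
\[
\phi_j(s)=A_j\sin(\pi s/b_j)\,\mathbf 1\{0\le s\le\ell_j\},\qquad H_j(t)=\sum_{u}\eta_{j,u}\,\phi_j(t-u),\qquad H=\sum_jH_j,
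\]
and
\[
X_t=Y_t=B(t)-B(t-1)+H(t)-H(t-1).
\]
Note that $\phi_j(0)=\phi_j(\ell_j)=0$. So $P(H_j(t)\ne0)\le w_j$, and $H(t)$ is almost surely a finite sum. The process is stationary and symmetric, and $\sum_{u=1}^tY_u-B(t)=H(t)-H(0)$.

\emph{Invariance principle.}
Let $N_{j,k}$ count the nonzero $\eta_{j,u}$ with $(k-1)\ell_j<u\le(k+1)\ell_j$. It is binomial with mean $2w_j\le1$, so $\E N_{j,k}^4\le\E N_{j,k}^5=O(w_j)$. For $t\ge0$ we have
\[
|\phi_j(s+t)-\phi_j(s)|\le\pi A_j\min(1,t/b_j)\le\pi A_j(t/b_j)^\gamma .
\]
Hence $|H_j(t)-H_j(0)|$ is at most $\pi A_j(t/b_j)^\gamma N_{j,0}$ for $1\le t\le\ell_j$. For $k\ell_j<t\le(k+1)\ell_j$ with $k\ge1$, it is at most $A_j(N_{j,0}+N_{j,k})$. Thus
\[
D_j:=\sup_{t\ge1}\frac{|H_j(t)-H_j(0)|}{t^\gamma}\le\pi A_jb_j^{-\gamma}N_{j,0}+A_j\ell_j^{-\gamma}\Big(\sum_{k\ge1}k^{-5\gamma}N_{j,k}^5\Big)^{1/5}.
\]
Bound the last term in $L^5$, using $5\gamma>1$. By \eqref{eq:ell},
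\[
\|D_j\|_4=O\big(A_jb_j^{-\gamma}w_j^{1/4}+A_j\ell_j^{-\gamma}w_j^{1/5}\big)=O(2^{-j}).
\]
So $D=1+\sum_jD_j$ has a finite fourth moment. It follows that $\E Y_1^4<\infty$, $\mu=0$, and $|S_t-B(t)|<Dt^\gamma$ for all $t\ge1$. In particular $\Var(S_t)/t\to1$.

\emph{Mixing.}
Let $Y'$ be the process obtained by setting $\eta_{j,u}=0$ for all $j$ and all $u\le0$. For $s\ge1$, the sequence $(Y'_t)_{t\ge s}$ is independent of $(Y_t)_{t\le0}$. It equals $(Y_t)_{t\ge s}$ unless some $\eta_{j,u}$ with $s-\ell_j\le u\le0$ is nonzero. That event has probability at most $\sum_{j:\ell_j\ge s}w_j\le2s^{-\theta}$, so $\alpha(s)\le4s^{-\theta}$. Thus Assumption~\ref{ass:mix} holds with $\delta=2$ and $0<\epsilon<\theta/2-2$. Consequently $\Sigma=\lim_t\Var(S_t)/t=1$, and Assumption~\ref{ass:sip} holds with $L=1$.

\emph{Variance.}
Let $\mathcal E_j$ be the event that exactly one $u\in[-\ell_j,n_j]$ has $\eta_{j,u}\ne0$, and that this $u$ satisfies $n_j-\ell_j<u\le0$ and $|\sin(\pi u/b_j)|\ge1/2$. At least a third of the residues modulo $b_j$ meet the last condition, so there are at least $\ell_j/6$ admissible values of $u$. Therefore
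\[
P(\mathcal E_j)\ge\frac{\ell_j}{6}\cdot\frac{w_j}{\ell_j}\,(1-2w_j)\ge\frac{w_j}{12}.
\]
On $\mathcal E_j$ we have $|H_j(0)|\ge A_j/2$ and $H_j(lb_j)=(-1)^lH_j(0)$ for $0\le l\le a_j$. So the batch sums of $h_t=H_j(t)-H_j(t-1)$ alternate between two values $\pm x$ with $|x|\ge A_j$. The BM estimator computed from $h$ is then at least
\[
\frac{(a_j-1/a_j)\,x^2}{(a_j-1)\,b_j}\ge\frac{A_j^2}{b_j}.
\]
The square root of the BM estimator is a seminorm of the data. Hence, on $\mathcal E_j$, the same lower bound holds for at least one of the sequences $(Y-h)+h$ and $(Y-h)-h$. Changing the signs of $\eta_{j,u}$ for this $j$ and all $u$ exchanges these two sequences, and preserves both $\mathcal E_j$ and the probability measure. So
\[
P\big(\hat\Sigma_{b_j}\ge A_j^2/b_j\big)\ge w_j/24 .
\]
Now $\E\hat\Sigma_{b_j}\to1$ by Theorem~\ref{thm:bias}, while $A_j^2/b_j\to\infty$. For large $j$, therefore,
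\[
\frac{n_j}{b_j}\Var(\hat\Sigma_{b_j})\ge\frac{n_j}{b_j}\cdot\frac{w_j}{24}\Big(\frac{A_j^2}{2b_j}\Big)^2=\frac{16^{-j}}{96}\cdot\frac{n_j}{b_j^{1+4\lambda}}\ge\frac{2^j}{96}.
\]
This proves the theorem. \qed

\begin{remark}
The same construction explains why $n_0$ must be nonrandom. For arbitrary batch sizes satisfying Assumption~\ref{ass:b}, take instead $b_j\ge8^j$ and $A_j=2^{-j}b_jw_j^{-1/4}$. The mixing bound is unchanged, and $\E Y_1^4<\infty$ because $|H_j(1)-H_j(0)|\le\pi A_jN_{j,0}/b_j$. The Kuelbs--Philipp theorem applies, and after decreasing $\lambda$ slightly it gives the inequality in Assumption~\ref{ass:sip} with $D=1$ and a random $n_0$. Yet $\Var(\hat\Sigma_{b_j})\ge16^{-j}b_j^2/96\to\infty$.
\end{remark}

\end{document}
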